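\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calF}{\mathcal{F}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{An Elementary Proof of the Brownian Bridge Approximation for Ratios of Quantile Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Dunker, Klasen and Krivobokova base simultaneous inference for a ratio of quantile functions on an almost sure approximation of a two-sample quantile process by Brownian bridges at the rate $n^{-1/2}\log n$. Their proof quotes a theorem of Cs\"org\H{o} and R\'ev\'esz, which rests on the Koml\'os--Major--Tusn\'ady theorem and on a weighted law of the iterated logarithm. We give a short proof that uses none of these results. The bridge is explicit: each dyadic splitting ratio of the uniform order statistics is multiplied by an independent chi variable, which makes it exactly normal. No quantile coupling and no comparison of tail probabilities is needed. We also correct one boundary condition in the statement and derive the plug-in confidence bands.
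\end{abstract}

\section{Introduction}

Consider two independent positive random variables $X_1$ and $X_2$ with quantile functions $Q_1$ and $Q_2$, and put
$$
g(p)=\frac{Q_2(p)}{Q_1(p)},\qquad p\in(0,1).
$$
For incomes in two different years, $g$ determines the growth incidence curve of \citet{RC}. Conclusions about the shape of this curve require control of the estimation error at all $p$ at once. The main theorem of \citet[Theorem 2]{DKK} supplies it: the standardised error is almost surely uniformly close to a Brownian bridge, typically within $O(n^{-1/2}\log n)$, where $n$ is the smaller sample size.

Their argument adds two copies of the one-sample theorem of \citet{CR}, quoted from \citet[Theorem 3.2.4]{Cs}, and all of the difficulty lies in that theorem. Its proof first approximates the uniform quantile process by applying the theorem of \citet{KMT1,KMT2} to exponential variables. It then passes to a general distribution with the law of the iterated logarithm of \citet{Csaki}.

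Several authors have simplified the Koml\'os--Major--Tusn\'ady theorems. \citet{BM} and \citet{CP} prove Tusn\'ady's comparison of binomial and normal quantiles. \citet{Ch} replaces it by Stein's method and an induction, and \citet{Kr} compares binomial laws with one another. Each approach starts from a delicate univariate coupling lemma. Moreover, these papers treat Bernoulli sums or the empirical process, and the bridge of the empirical process approximates the quantile process only to the order $n^{-1/4}$, up to logarithms. The work closest to ours is \citet[proof of Theorem 2.9]{BN}. They build uniform order statistics and a bridge on one dyadic tree of independent beta variables. Their analysis uses a lemma comparing the beta and normal laws and a martingale argument, and it also bounds an integrated error that is not needed here.

We use the same tree, but replace the univariate approximation by an identity. A symmetric beta variable is a coordinate of a uniform point on a sphere, so multiplying it by an independent chi-distributed radius gives a normal variable. This fact is classical, although we have not seen it used for the present purpose. It makes the coupling error at each point at most a constant times a sum of squares of \emph{independent} variables, and Markov's inequality finishes the estimate. In the second step, a Chernoff bound and the monotonicity of order statistics in the sample size take the place of Cs\'aki's theorem.

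The other ideas are borrowed. Coupling along a dyadic tree and summing errors along a branch are due to \citet{KMT1}, and it is customary to treat blocks of logarithmic length separately. The Taylor expansion and the treatment of monotone tails follow \citet{CR}. Square-root forms of the Chernoff bound go back to \citet{Ok}. The two samples are combined as in \citet{DKK}.

Section \ref{sec:est} describes the coupling and states the theorem. Section \ref{sec:bands} applies it to confidence bands, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Estimation and asymptotic distribution}\label{sec:est}

\subsection{Quantile ratio estimator}

\begin{assumption}\label{ass:basic}
For $j=1,2$ we observe the first $n_j$ terms of a sequence of i.i.d.\ copies of $X_j>0$. The two sequences are independent. The variable $\log X_j$ has distribution function $\calF_j$, density $f_j$ and quantile function $\calQ_j$.
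\end{assumption}

For $(k-1)/n_j<p\le k/n_j$ let $\widehat\calQ_j(p)$ be the $k$-th smallest log-observation in sample $j$. The natural estimator of $\log g=\calQ_2-\calQ_1$ is $\log\widehat g=\widehat\calQ_2-\widehat\calQ_1$. Write $q_j=\calQ_j'=1/f_j(\calQ_j)$ for the quantile densities. For a fixed $s>0$, the process to be approximated is
$$
D_{n_1,n_2}(p;s)=\kappa\left\{s\,\frac{\widehat\calQ_1(p)-\calQ_1(p)}{q_1(p)}-\frac{\widehat\calQ_2(p)-\calQ_2(p)}{q_2(p)}\right\},
\qquad \kappa=\sqrt{\frac{n_1n_2}{n_1+s^2n_2}}.
$$
As usual, the probability space may be enlarged to carry the bridges.

\subsection{Coupling of uniform order statistics}

The following lemma is our substitute for a quantile coupling.

\begin{lemma}\label{lem:polar}
Let $m\ge2$ be an integer. Let $Y$ have density proportional to $(1-y^2)^{m/2-1}$ on $(-1,1)$, and let $R$ be an independent chi variable with $m+1$ degrees of freedom. Then $RY$ is standard normal, and $\xi=\sqrt m\,|Y|$ and $\zeta=|R-\sqrt m|$ satisfy
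$$
\Ex e^{\xi^2/4}\le\sqrt2,\qquad \Ex e^{\zeta^2/4}\le\sqrt2 .
$$
\end{lemma}

The two halves of a block of $m$ uniform spacings share its length in the proportions $(1\pm Y)/2$. Using the products $RY$ as the coefficients in L\'evy's construction of the Brownian bridge gives the next result.

\begin{lemma}\label{lem:dyadic}
Let $N=2^d$ with $d\ge1$, let $E_1,\ldots,E_N$ be independent standard exponential variables, and put $T_k=N(E_1+\cdots+E_k)/(E_1+\cdots+E_N)$. There is a Brownian bridge $W$ on $[0,N]$ such that
$$
\Prob\Big\{\max_{1\le k\le N}|T_k-k-W(k)|>88\log N+44x\Big\}\le e^{-x},\qquad x\ge0.
$$
\end{lemma}

\subsection{Approximation by Brownian bridges}

Let $a_j=\sup\{x:\calF_j(x)=0\}$ and $b_j=\inf\{x:\calF_j(x)=1\}$, with infinite values allowed.

\begin{assumption}\label{ass:diff}
On $(a_j,b_j)$ the function $\calF_j$ is twice differentiable, $f_j>0$, and
$$
\calF_j(1-\calF_j)\,|f_j'|/f_j^2\le\gamma,\qquad j=1,2,
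$$
for a constant $0<\gamma<\infty$.
\end{assumption}

\begin{assumption}\label{ass:tail}
Near each of the endpoints $a_1,b_1,a_2,b_2$, the corresponding density is either
\begin{itemize}
\item[(i)] bounded away from $0$ and $\infty$, or
\item[(ii)] non-decreasing (at a left endpoint) or non-increasing (at a right endpoint).
\end{itemize}
\end{assumption}

Log-normal $X_j$, for instance, satisfy Assumption \ref{ass:diff} with $\gamma=1$ and Assumption \ref{ass:tail}\,(ii).

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{ass:basic} and \ref{ass:diff} hold, and fix $s>0$. Put $n=\min\{n_1,n_2\}$ and $\delta_n=25n^{-1}\log\log n$. There are Brownian bridges $B_{n_1,n_2}$ such that $\Delta(p)=|D_{n_1,n_2}(p;s)-B_{n_1,n_2}(p)|$ has the following properties almost surely as $n\to\infty$.
\begin{itemize}
\item[(a)] $\sup_{\delta_n\le p\le1-\delta_n}\Delta(p)=O(n^{-1/2}\log n)$.
\item[(b)] If Assumption \ref{ass:tail}\,(i) holds at every endpoint, then $\sup_{0\le p\le1}\Delta(p)=O(n^{-1/2}\log n)$.
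\item[(c)] If Assumption \ref{ass:tail} holds, then for every $\varepsilon>0$
$$
\sup_{0<p<1}\Delta(p)=
\begin{cases}
O(n^{-1/2}\log n),&\gamma<2,\\
O\{n^{-1/2}(\log\log n)^\gamma(\log n)^{(1+\varepsilon)(\gamma-1)}\},&\gamma\ge2.
\end{cases}
$$
\end{itemize}
\end{theorem}

In (b), $\calQ_j$ and $\widehat\calQ_j$ are extended to $0$ and $1$ by continuity, and $q_j(0)$, $q_j(1)$ may be any positive numbers.

This is Theorem 2 of \citet{DKK}, with the same ranges and rates and with no restriction on $n_1/n_2$. We also allow different supports and tails of mixed type. One hypothesis has had to be corrected. As printed there, condition (i) asks only that the upper limits of $f_j$ at the endpoints be positive, possibly infinite. Under that wording (b) is false, even if the upper limits are finite; the Appendix gives counterexamples. Our condition (i) includes all densities with finite positive limits at the endpoints.

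\section{Simultaneous confidence bands}\label{sec:bands}

Let $K$ be a kernel of bounded variation with support in $[-1/2,1/2]$ and integral one. Take positive $\beta,\mu,\eta$ with $3\beta+\mu<\eta<1/2$ and $\eta/2+\mu+2\beta<1/2$. Put $J_n=[n^{-\beta},1-n^{-\beta}]$ and
$$
\widehat q_j(p)=\frac1{h_j}\int_0^1K\Big(\frac{p-z}{h_j}\Big)\,d\widehat\calQ_j(z),\qquad h_j=n_j^{-\eta}.
$$
Let $\widehat D_{n_1,n_2}$ be $D_{n_1,n_2}$ with $\widehat q_j$ in place of $q_j$. Denote by $c_\alpha$ the $(1-\alpha)$-quantile of the Kolmogorov distribution, and set
$$
c_s=(\log\log\kappa)^{1/2}\inf_{0\le\nu\le1/2-\mu}\frac{4^\nu}{\sqrt2}\sup_{1/n<p<1-1/n}\frac{|q_1(p)-sq_2(p)|}{q_1(p)+sq_2(p)}\{p(1-p)\}^\nu .
$$
The plug-in bands of \citet[Theorem 3]{DKK} now follow without further conditions on the densities.

\begin{corollary}\label{cor:bands}
Under Assumptions \ref{ass:basic} and \ref{ass:diff}, $\sup_{J_n}|\widehat D_{n_1,n_2}-B_{n_1,n_2}|=o(n^{-\mu})$ almost surely. The probability that
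$$
|\log\widehat g(p)-\log g(p)|\le(c_\alpha+c_s)\,\frac{\widehat q_1(p)/s+\widehat q_2(p)}{2\kappa}\qquad\text{for all }p\in J_n
$$
tends to $1-\alpha$ if $q_1\equiv sq_2$, and to $1$ otherwise.
\end{corollary}

We do not reprove the exact coverage claimed for the direct bands in their Theorem 4, because it fails in general. If both $\log X_j$ are uniform on $(0,1)$ and $n_2/n_1\to\infty$, the second sample is negligible. The coverage at the single point $p=1/2$ then tends to $\Prob\{|B(1/2)|\le c_\alpha/\sqrt2\}$ for a Brownian bridge $B$, which is about $0.945$ when $\alpha=0.05$.

\section{Conclusion}\label{sec:concl}

The Brownian bridge approximation for ratios of quantile functions does not need the general theory of strong approximation. Uniform order statistics have independent dyadic splitting ratios, and an independent radius turns each ratio into a normal variable. After that, the Cauchy--Schwarz and Markov inequalities give the logarithmic rate, and Taylor's formula carries it over to general distributions.

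\appendix
\section{Appendix}

\subsection{Proofs of Section \ref{sec:est}}

\begin{proof}[\bf Proof of Lemma \ref{lem:polar}]
A standard normal vector in $\mathbb R^{m+1}$ has independent length and direction. The length has the law of $R$, and the first coordinate of the direction has the law of $Y$. Hence $Z=RY$ is standard normal. Since $\Ex(Z^2\mid Y)=(m+1)Y^2\ge\xi^2$, Jensen's inequality gives $\Ex e^{\xi^2/4}\le\Ex e^{Z^2/4}=\sqrt2$.

The density of $R-\sqrt m$ is proportional to $\varphi(t)e^{-t^2/2}$, where $\varphi(t)=(\sqrt m+t)_+^m\,e^{-t\sqrt m}$. The function $\varphi$ is non-decreasing for $t<0$ and non-increasing for $t>0$. Therefore
$$
\int\varphi(t)e^{-t^2/4}\,dt=\sqrt2\int\varphi(\sqrt2\,t)e^{-t^2/2}\,dt\le\sqrt2\int\varphi(t)e^{-t^2/2}\,dt,
$$
which is the bound for $\zeta$.
\end{proof}

\begin{proof}[\bf Proof of Lemma \ref{lem:dyadic}]
\emph{Construction.} A block is an interval $I=(a,a+m]\subset(0,N]$, where $m=|I|$ is a power of two and $a$ is a multiple of $m$. Put $L_I=T_{a+m}-T_a$, with $T_0=0$. For $m\ge2$ define $Y_I$ by requiring that the increments of $T$ over the left and right halves of $I$ be $L_I(1+Y_I)/2$ and $L_I(1-Y_I)/2$.

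If $G,G'$ are i.i.d.\ gamma variables with shape $m/2$, then $(G-G')/(G+G')$ has the density in Lemma \ref{lem:polar} and is independent of $G+G'$. By induction on $j$, the $Y_I$ with $|I|\le2^j$ and the sums of the $E_i$ over the blocks of length $2^j$ are therefore mutually independent. So all the $Y_I$ are independent. Take chi variables $R_I$ with $|I|+1$ degrees of freedom, independent of each other and of the $E_i$. By Lemma \ref{lem:polar}, the $R_IY_I$ are independent standard normal variables.

Let $\tau_I$ be the tent function that vanishes outside the interior of $I$, is linear on each half and equals $1/2$ at the midpoint. At that midpoint, $T$ exceeds its chord over $I$ by $L_IY_I/2$. Successive interpolation gives the first of the formulas
\begin{equation}\label{eq:tents}
T_k-k=\sum_{|I|\ge2}\tau_I(k)L_IY_I,\qquad W(k)=\sum_{|I|\ge2}\tau_I(k)\sqrt{|I|}\,R_IY_I .
\end{equation}
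The second is our definition of $W$. It is L\'evy's construction of a Brownian bridge on $[0,N]$ at the integers, and we fill the unit intervals with independent bridges.

\emph{Error.} Fix $k$. Use the index $j$ for the block of length $2^j$ that contains $k$, and write $\tau_j$ for the value of its tent at $k$. Put
$$
\xi_j=2^{j/2}|Y_j|,\qquad\zeta_j=|R_j-2^{j/2}|,\qquad H=\sum_{j=1}^d(\xi_j^2+\zeta_j^2).
$$
We claim that
\begin{equation}\label{eq:pathwise}
|T_k-k-W(k)|\le11H.
\end{equation}
This suffices. Indeed, independence and Lemma \ref{lem:polar} give $\Ex e^{H/4}\le2^d=N$. Hence $\Prob(H>8\log N+4x)\le e^{-x}/N$, and we sum over $k$.

Let $\ell$ be the largest $j\in\{1,\ldots,d\}$ with $2^j<2H$, or $\ell=0$ if there is none. By the Cauchy--Schwarz inequality,
$$
\sigma_j:=\sum_{i=j+1}^d|Y_i|=\sum_{i=j+1}^d2^{-i/2}\xi_i\le(2^{-j}H)^{1/2}.
$$
As $\sigma_d=0$, it follows that $\sigma_j\le1$ for $\ell\le j\le d$. Since $L_j=2^j\prod_{i>j}(1\pm Y_i)$, we obtain
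\begin{equation}\label{eq:length}
|L_j-2^j|\le2^j(e^{\sigma_j}-1)\le2^{j+1}\sigma_j,\qquad\ell\le j\le d.
\end{equation}
By \eqref{eq:tents},
$$
T_k-k-W(k)=\sum_{j=1}^d\tau_j(2^j-2^{j/2}R_j)Y_j+\sum_{j=\ell+1}^d\tau_j(L_j-2^j)Y_j+\sum_{j=1}^{\ell}\tau_j(L_j-2^j)Y_j .
$$
We bound the three sums in absolute value. The first is at most $\frac12\sum_j\xi_j\zeta_j\le H/4$. By \eqref{eq:length}, the second is at most
$$
\sum_{j=1}^d2^j\sigma_j|Y_j|=\sum_{r\ge1}2^{-r/2}\sum_{j=1}^{d-r}\xi_j\xi_{j+r}\le(1+\sqrt2)H.
$$
The third is empty unless $\ell\ge1$. In that case $\sum_{j\le\ell}\tau_jL_jY_j$ is the difference at $k$ between $T$ and its chord over block $\ell$. Because $T$ is increasing, its modulus is at most $L_\ell$, and $L_\ell\le3\cdot2^\ell$ by \eqref{eq:length}. Also $\sum_{j\le\ell}\tau_j2^j|Y_j|\le2^\ell$. So the third sum is at most $4\cdot2^\ell<8H$, and \eqref{eq:pathwise} follows.
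\end{proof}

Two more lemmas prepare for Theorem \ref{thm:main}. Let $U_1,U_2,\ldots$ be independent and uniform on $(0,1)$, let $U_{k:n}$ be the $k$-th smallest of the first $n$, and put
$$
\Pi_n=\{(k,p):1\le k\le n,\ (k-1)/n\le p\le k/n\}.
$$
The reflection principle and a union bound give an absolute constant $C$ such that a Brownian bridge $B$ on $[0,1]$ satisfies
\begin{equation}\label{eq:modulus}
\Prob\Big\{\sup_{|t-t'|\le h}|B(t)-B(t')|>C\sqrt{h\log n}\Big\}\le n^{-2},\qquad n\ge2,\quad\frac1{4n}\le h\le1.
\end{equation}

\begin{lemma}\label{lem:uniform}
There are Brownian bridges $B_n$ such that, almost surely,
$$
\sup_{(k,p)\in\Pi_n}|\sqrt n\,(U_{k:n}-p)-B_n(p)|=O(n^{-1/2}\log n).
$$
\end{lemma}

\begin{proof}[\bf Proof]
Put $M=n+1$ and apply Lemma \ref{lem:dyadic} with $M\le N<2M$ and $x=2\log n$. The vector $(T_k/T_M)_{k\le n}$ has the law of $(U_{k:n})_{k\le n}$, and $B_n(p)=\{W(Mp)-pW(M)\}/\sqrt M$ is a Brownian bridge on $[0,1]$. On $\Pi_n$ we have $|k-Mp|\le1$. Apply \eqref{eq:modulus} to $W(N\,\cdot)/\sqrt N$ with $h=1$ and $h=1/N$. Outside an event of probability $3n^{-2}$ we get, with absolute constants, $\sup|W|=O(\sqrt{n\log n})$ and
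$$
T_k=Mp+W(Mp)+O(\log n),\qquad T_M=M+W(M)+O(\log n).
$$
In particular $\sup|B_n|=O(\sqrt{\log n})$ and $T_M=n+O(\sqrt{n\log n})$. Thus, for large $n$,
$$
\sqrt n\Big(\frac{T_k}{T_M}-p\Big)=\frac{\sqrt n}{T_M}\big\{\sqrt M\,B_n(p)+O(\log n)\big\}=B_n(p)+O(n^{-1/2}\log n).
$$
To attach $B_n$ to the given sequence $(U_i)$, draw it from its conditional law given $(T_k/T_M)_{k\le n}$, evaluated at $(U_{k:n})_{k\le n}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{lemma}\label{lem:order}
Let $\varepsilon>0$. Almost surely, for all large $n$ and all $(k,p)\in\Pi_n$ with $p\le1/2$, the variable $u=U_{k:n}$ satisfies
\begin{itemize}
\item[(a)] $(\sqrt u-\sqrt p)^2\le4n^{-1}\log n$;
\item[(b)] $p/8\le u\le9p$, provided that $p\ge\delta_n$;
\item[(c)] $u\ge v_n:=n^{-1}(\log n)^{-1-\varepsilon}$.
\end{itemize}
\end{lemma}

\begin{proof}[\bf Proof]
For $0<\lambda<n$ let $S$ count the $i\le n$ with $U_i\le\lambda/n$, and put $z=\sqrt{k/\lambda}$. Then
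$$
\Ex z^{S-k}\le\exp\{\lambda(z-1)+k(1/z-1)\}=\exp\{-(\sqrt k-\sqrt\lambda)^2\}.
$$
We have $z^{S-k}\ge1$ on $\{nU_{k:n}\le\lambda\}$ if $\lambda\le k$, and on $\{nU_{k:n}>\lambda\}$ if $\lambda\ge k$. Markov's inequality yields
\begin{equation}\label{eq:chernoff}
\Prob\big(|\sqrt{nU_{k:n}}-\sqrt k|>t\big)\le2e^{-t^2},\qquad t>0.
\end{equation}

(a) Take $t^2=3\log n$, sum over $k$ and $n$, and use $|\sqrt k-\sqrt{np}|\le1$.

(b) Apply \eqref{eq:chernoff} with sample size $2^i$ and $t=\sqrt k/2$. Since $\sum_{k\ge8\log i}e^{-k/4}=O(i^{-2})$, almost surely for all large $i$,
$$
k/4\le2^iU_{k:2^i}\le9k/4\qquad\text{whenever }8\log i\le k\le2^i .
$$
Let $2^i\le n<2^{i+1}$ and $\delta_n\le p\le1/2$. For large $n$ we have $8\log(i+1)\le k\le2^i$ and $np\le k\le2np$. Adding observations can only lower the $k$-th smallest one, so
$$
\frac p8\le\frac k{8n}\le U_{k:2^{i+1}}\le u\le U_{k:2^i}\le\frac{9k}{2n}\le9p .
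$$

(c) Since $\sum v_i<\infty$, almost surely $U_i\ge v_i$ for all large $i$. As $v_n$ decreases to zero, $U_{1:n}\ge v_n$ for all large $n$.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Consider first one sample, of size $n$, and drop the index $j$. Write the log-observations as $\calQ(U_i)$ and put $\rho_n=\sqrt n\,(\widehat\calQ-\calQ)/q$. We show that $\rho_n-B_n$ obeys the stated bounds. By Lemma \ref{lem:uniform}, it is enough to prove them for $\sqrt n\,|r|$, where
$$
r=\frac{\calQ(u)-\calQ(p)}{q(p)}-(u-p)=\int_p^u\Big\{\frac{q(t)}{q(p)}-1\Big\}dt,\qquad u=U_{k:n},\quad(k,p)\in\Pi_n .
$$
Changing the sign of the log-observations preserves the assumptions and sends $(k,p,u,r)$ to $(n+1-k,1-p,1-u,-r)$. We may therefore assume $p\le1/2$. Then $u\le3/4$ for large $n$, by Lemma \ref{lem:order}\,(a). Raising a smaller $\gamma$ to $3/2$ does not change the claims, so we also assume $\gamma\ge3/2$.

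Assumption \ref{ass:diff} says that
\begin{equation}\label{eq:logq}
|(\log q)'(t)|\le\frac{\gamma}{t(1-t)},
\end{equation}
that is, $\log q$ is a $\gamma$-Lipschitz function of $\log\{t/(1-t)\}$. Hence
\begin{equation}\label{eq:ratio}
q(t)/q(p)\le\{4\max(t/p,\,p/t)\}^\gamma,\qquad 0<t,p\le3/4.
\end{equation}

\emph{The range $p\ge\delta_n$.} By Taylor's formula, $r=q'(t)(u-p)^2/\{2q(p)\}$ for some $t$ between $p$ and $u$. Lemma \ref{lem:order}\,(b) gives $1/8\le t/p\le9$, so $|q'(t)|/q(p)=O(1/p)$ by \eqref{eq:logq} and \eqref{eq:ratio}. It also gives $(u-p)^2\le16p(\sqrt u-\sqrt p)^2$. Thus $r=O(n^{-1}\log n)$ by Lemma \ref{lem:order}\,(a), which proves (a) for one sample.

\emph{The range $p<\delta_n$.} Here $p$ and $u$ are both $O(n^{-1}\log n)$, by Lemma \ref{lem:order}\,(a). Under Assumption \ref{ass:tail}\,(i), $q$ is bounded away from $0$ and $\infty$ near $0$. Then $r=O(|u-p|)=O(n^{-1}\log n)$, also for $p=0$, and (b) follows.

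Under Assumption \ref{ass:tail}\,(ii), $q$ is non-increasing near $0$. If $u\ge p$, the integrand in $r$ lies in $[-1,0]$, so $|r|\le u=O(n^{-1}\log n)$. If $u<p$, then \eqref{eq:ratio} and Lemma \ref{lem:order}\,(c) give
$$
|r|\le\int_u^p\Big(\frac{4p}t\Big)^\gamma dt\le\frac{(4\delta_n)^\gamma v_n^{1-\gamma}}{\gamma-1}
=O\big\{n^{-1}(\log\log n)^\gamma(\log n)^{(1+\varepsilon)(\gamma-1)}\big\}.
$$
For $\gamma\ge2$ this bound dominates $n^{-1}\log n$. For $\gamma<2$ it is $O(n^{-1}\log n)$ once $\varepsilon$ is chosen with $(1+\varepsilon)(\gamma-1)<1$. This proves (c).

\emph{Two samples.} Carry out the construction independently for the two samples, obtaining $\rho_{j,n_j}$ and $B_{j,n_j}$. The weights $w_1=s\kappa/\sqrt{n_1}$ and $w_2=\kappa/\sqrt{n_2}$ satisfy $w_1^2+w_2^2=1$. So $B_{n_1,n_2}=w_1B_{1,n_1}-w_2B_{2,n_2}$ is a Brownian bridge. Since $D_{n_1,n_2}=w_1\rho_{1,n_1}-w_2\rho_{2,n_2}$,
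$$
\Delta\le|\rho_{1,n_1}-B_{1,n_1}|+|\rho_{2,n_2}-B_{2,n_2}| .
$$
Both $\delta_n$ and the rates are eventually decreasing, so the one-sample bounds remain true with $\min\{n_1,n_2\}$ in place of $n_j$.
\end{proof}

\noindent{\bf Counterexamples to the printed form of condition (i).}
Take $s=1$ and $n_1=n_2=n$, and let $\log X_2$ be uniform on the support of $\log X_1$, which is bounded in both examples. Then $\rho_{2,n}(0+)=O(n^{-1/2}\log n)$ by Lemma \ref{lem:order}\,(a), and every Brownian bridge tends to $0$ as $p\to0$.

First let $\calQ_1(p)=p^2$. Assumption \ref{ass:diff} holds with $\gamma=1$, and $f_1$ has the limits $\infty$ and $1/2$ at the endpoints. But $\rho_{1,n}(p)\to\infty$ as $p\to0$, so $\sup\Delta=\infty$.

Next let $\calQ_1(0)=0$ and $q_1(t)=t^{-\theta(t)}$, where $\theta(t)=\frac12\sin^2\{\log\log(e/t)\}$. Then $t|(\log q_1)'(t)|\le1$, so Assumption \ref{ass:diff} holds, and $f_1$ has upper limit $1$ at both endpoints. As $p\to0$ through the zeros of $\theta$, $\rho_{1,n}(p)$ tends to $\sqrt n\,\calQ_1(U_{1:n})$. By Lemma \ref{lem:order}\,(c), this is eventually at least $\sqrt n\int_{v_n/2}^{v_n}q_1(t)\,dt$. Along a sequence of $n$ with $\theta(1/n)\to1/2$, the last expression equals $n^{o(1)}$. So no choice of bridges achieves the rate in (b). \hfill$\square$

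\subsection{Proofs of Section \ref{sec:bands}}

\begin{proof}[\bf Proof of Corollary \ref{cor:bands}]
Consider one sample of size $n$, and put $h=n^{-\eta}$ and $e=\widehat\calQ-\calQ=n^{-1/2}q\rho_n$. Let $p\in J_n$ and $|z-p|\le h$. For large $n$ we have $z\in[\delta_n,1-\delta_n]$, and $q(z)/q(p)=1+O(n^{\beta-\eta})$ by \eqref{eq:logq}. The one-sample form of Theorem \ref{thm:main}\,(a) and \eqref{eq:modulus} give $\rho_n(z)=O(\sqrt{\log n})$ and $\rho_n(z)-\rho_n(p)=O(\sqrt{h\log n})$, almost surely and uniformly. Hence
$$
|e(z)-e(p)|/q(p)=O\big\{(n^{\beta-\eta}+h^{1/2})\,n^{-1/2}\sqrt{\log n}\big\}.
$$
Insert $d\widehat\calQ(z)=q(z)\,dz+d\{e(z)-e(p)\}$ into the definition of $\widehat q$, and integrate the second term by parts. Since $K$ has bounded variation,
$$
\sup_{J_n}|\widehat q/q-1|=O\big\{n^{\beta-\eta}+(n^{\beta-1/2}+n^{(\eta-1)/2})\sqrt{\log n}\big\}=O(n^{-\mu'})
$$
for some $\mu'>\mu$. Replacing $q$ by $\widehat q$ thus changes $\rho_n$ by $o(n^{-\mu})$ on $J_n$. Applying this to both samples proves the first claim.

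For large $n$, the band covers $\log g$ on $J_n$ exactly when
$$
\sup_{J_n}\frac{2\kappa|e_1-e_2|}{\widehat q_1/s+\widehat q_2}\le c_\alpha+c_s .
$$
Replacing $\widehat q_j$ by $q_j$ changes the left side by a factor $1+o(1)$. If $q_1\equiv sq_2$, then $c_s=0$ and the left side becomes $\sup_{J_n}|D_{n_1,n_2}|$. By Theorem \ref{thm:main}\,(a), this converges in law to the Kolmogorov distribution, which is continuous. Otherwise $c_s\to\infty$, while the left side becomes at most $2\sup_{J_n}(|\rho_{1,n_1}|+|\rho_{2,n_2}|)$, which is bounded in probability.
\end{proof}

\end{document}
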